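# The modified subgradient extragradient algorithm: a weaker Lipschitz-type condition, and stepsizes above 1/(2L) for monotone mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Hieu's weak convergence theorem for the modified subgradient extragradient algorithm in two ways. For pseudomonotone equilibrium problems, keeping his other hypotheses, we relax the Lipschitz-type condition by $\theta$ times the Bregman distance of $f(x,\cdot)$. Convergence holds when $\lambda(4c_1+c_2)+2\theta<1$, and a refinement of this bound is sharp, up to its endpoint, when $0<4c_1\le(1-4\theta)c_2$. For solvable mixed variational inequalities with a monotone $L$-Lipschitz operator, we pass the usual bound $1/(2L)$: the algorithm converges weakly for $\lambda\le0.52/L$, and for $\lambda\le 0.56/L$ if the operator is affine. In the affine case, the exact range for the explicit variant of the algorithm is $\lambda<1/(\sqrt3L)$.

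## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:C\times H\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. We study the equilibrium problem

$$\text{find } p\in C \text{ such that } f(p,y)\ge0\quad\forall y\in C,$$

whose solution set is written $EP(f,C)$. An important case is the mixed variational inequality

$$f(x,y)=\langle Ax,y-x\rangle+h(y)-h(x),\tag{1}$$

where $A:C\to H$ is monotone and $L$-Lipschitz, and $h:H\to\mathbb R$ is convex and continuous.

Popov's method [13] needs one evaluation of the data per iteration. Malitsky and Semenov [9] combined it with the half-space technique of [1], and Lyashko and Semenov [8] carried Popov's method over to bifunctions. Hieu [4] proposed

$$\text{(MEGM)}\qquad\begin{cases}x_{n+1}=\operatorname{argmin}_{y\in T_n}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\},\\ y_{n+1}=\operatorname{argmin}_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_{n+1}-y\|^2\},\end{cases}$$

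where $T_n$ is a half-space. Under convexity and weak semicontinuity assumptions, [4, Theorem 3.4] gives weak convergence if $f$ is pseudomonotone, $\lambda<1/(4c_1+2c_2)$, and

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.\tag{2}$$

Later adaptive, inertial and golden ratio schemes, such as [5, 14], avoid prior knowledge of $c_1,c_2$ but retain (2). For variational inequalities, the largest range known to us for Popov-type steps with constraints is $\lambda<1/(2L)$; see [6, 10] and the recent account in [12]. Shehu [15] showed that this constant is sharp for the forward-reflected-backward method of [10] when the backward operator is an arbitrary maximally monotone operator.

We obtain two improvements.

1. **A weaker hypothesis (Theorem 3.3).** We replace (2) by a condition in which the convexity of $f(x,\cdot)$ compensates for irregularity in $x$. It covers bifunctions that satisfy (2) for no constants, and for some problems it permits every $\lambda>0$. It is akin to relative Lipschitzness [2], but no kernel is chosen and the algorithm remains Euclidean.
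2. **Larger stepsizes for (1) (Theorem 3.7).** Here [4], with $c_1=c_2=L/2$, allows $\lambda L<1/3$. We allow $\lambda L\le0.52$, and $\lambda L\le0.56$ for affine $A$, which includes all test problems in [4]. No bound can exceed $1/\sqrt3\approx0.577$. For affine $A$, we reach this threshold when the half-space program is replaced by an explicit step.

Both proofs use subgradient inequalities between different iterates. The second adapts the multipliers of Zames and Falb [19] and the homotopy argument of Megretski and Rantzer [11]; see [7] for such tools in optimization. Cyclic monotonicity has also been used for related methods in [18].

Section 2 contains the assumptions and the algorithm, and Section 3 the convergence proofs. Section 4 gives examples and establishes sharpness.

## 2. Preliminaries

Recall that $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ on $C$. We write $N_C$ for the normal cone, $P_C$ for the metric projection, and $\partial_2f(x,y)=\partial f(x,\cdot)(y)$. For $w\in\partial_2f(x,y)$, put

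$$B(x,y,w)=\langle w,y-x\rangle-f(x,y)\ge0.$$

This is the Bregman distance of $f(x,\cdot)$ between $x$ and $y$.

**Condition 1**

(B1) $EP(f,C)\neq\emptyset$, and $f(y,p)\le0$ for all $y\in C$ and $p\in EP(f,C)$.

(B2) There are $c_1,c_2,\theta\ge0$ such that, for all $x,y\in C$, $z\in H$ and $w\in\partial_2f(x,y)$,
$$f(y,z)\ge\langle w,z-y\rangle-c_1\|x-y\|^2-c_2\|y-z\|^2-\theta B(x,y,w).$$

(B3) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$.

(B4) $f(x,\cdot)$ is convex and subdifferentiable on $H$ for each $x\in C$.

A solvable pseudomonotone problem satisfies (B1). Inequality (2) implies (B2) with $\theta=0$, because $f(x,z)-f(x,y)\ge\langle w,z-y\rangle$.

**Lemma 2.1** (Minty's lemma). *Assume (B1), (B4), and that each $f(\cdot,y)$ is upper semicontinuous along segments. Then $EP(f,C)=\{p\in C:f(y,p)\le0\ \forall y\in C\}$, and this set is closed and convex.*

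*Proof.* Let $p$ belong to the right-hand side, let $y\in C$, and put $y_s=p+s(y-p)$ for $0<s\le1$. Convexity gives $0=f(y_s,y_s)\le sf(y_s,y)$. Dividing by $s$ and letting $s\downarrow0$ gives $f(p,y)\ge0$. The rest follows from (B1) and (B4). □

**Lemma 2.2** ([3]; see also the proof of [4, Theorem 3.4]). *Let $S$ be nonempty, closed and convex. Suppose that $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\eta_n$ for all $p\in S$, where $\eta_n\ge0$ is summable and independent of $p$. If all weak cluster points of $\{x_n\}$ lie in $S$, then $P_Sx_n$ converges strongly and $x_n$ converges weakly to the same point.*

**Algorithm 2.3** ([4]). Choose $x_0\in H$, $y_0\in C$ and $\lambda>0$, and put $T_0=C$. For $n\ge1$, select $w_n\in\partial_2f(y_{n-1},y_n)$ with

$$x_n-\lambda w_n-y_n\in N_C(y_n),\tag{3}$$

and put $T_n=\{z:\langle x_n-\lambda w_n-y_n,z-y_n\rangle\le0\}$. For each $n\ge0$, compute $x_{n+1}$ and $y_{n+1}$ by (MEGM).

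*Remark 2.4.* The optimality condition for $y_n$ provides a $w_n$ satisfying (3), and then $C\subset T_n$. This selection is not specified in [4], but it is needed there to ensure that $T_n$ contains the solutions.

*Remark 2.5.* For (1), the *explicit variant* replaces the program over $T_n$, for $n\ge1$, by
$$x_{n+1}=y_n-\lambda(Ay_n-Ay_{n-1}).$$
This is the forward-reflected-backward method [10].

**Condition 2.** For some $\tau\in(0,1]$,
$$\frac{4\lambda c_1+2\theta}{\tau}+\tau\lambda c_2<1.$$

For $\theta=0$, this contains the range of [4] and is the bifunction counterpart of the bound $1/(2L)$. Our interest is in $\theta>0$.

In all proofs we replace $f$ by $\lambda f$ and take $\lambda=1$. This multiplies $c_1,c_2,L$ by $\lambda$ and leaves $\theta$ unchanged.

## 3. Main results

Put $d_n=y_n-y_{n-1}$, $e_n=x_{n+1}-y_n$ and $B_n=B(y_{n-1},y_n,w_n)$. Both theorems rest on the following estimate.

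**Lemma 3.1.** *For $n\ge1$, Algorithm 2.3 satisfies*

$$f(y_n,z)\ge\langle x_n-x_{n+1},z-y_n\rangle-\epsilon_n\quad\forall z\in C,\tag{4}$$

*where $\epsilon_n\ge0$ may be chosen as follows:*

(i) *under (B2) and (B4), $\epsilon_n=c_1\|d_n\|^2+\theta B_n-(1-c_2)\|e_n\|^2$;*

(ii) *for (1), $\epsilon_n=-\langle e_n+Ay_n-Ay_{n-1},e_n\rangle$.*

*Statement (ii) also holds for the explicit variant, where $\epsilon_n=0$.*

*Proof.* Since $C\subset T_n$, the optimality of $x_{n+1}$ gives
$$f(y_n,z)\ge f(y_n,x_{n+1})+\langle x_n-x_{n+1},z-x_{n+1}\rangle.$$
Since $x_{n+1}\in T_n$, we have $\langle x_n-x_{n+1},e_n\rangle\le\langle w_n,e_n\rangle-\|e_n\|^2$. Therefore
$$f(y_n,z)\ge\langle x_n-x_{n+1},z-y_n\rangle+\|e_n\|^2+\big[f(y_n,x_{n+1})-\langle w_n,e_n\rangle\big].$$
Bounding the bracket by (B2) gives (i). For (1), we have $w_n-Ay_{n-1}\in\partial h(y_n)$, so the bracket is at least $\langle Ay_n-Ay_{n-1},e_n\rangle$. This gives (ii).

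In the explicit variant, $x_n-x_{n+1}-Ay_n=x_n-y_n-Ay_{n-1}$, so (4) is the optimality condition for $y_n$. In all cases, $z=y_n$ shows that $\epsilon_n\ge0$. □

**Lemma 3.2.** *Assume (B1) and (4). Then, for $p\in EP(f,C)$,*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|d_n-e_{n-1}\|^2+\|e_n\|^2+2\epsilon_n.\tag{5}$$

*Suppose also that $\sum(\|d_n\|^2+\|e_n\|^2+\epsilon_n)<\infty$, and that $f$ either satisfies (B3) and (B4) or has the form (1). Then $x_n$ and $y_n$ converge weakly to $\lim_nP_{EP(f,C)}x_n$.*

*Proof.* Taking $z=p$ in (4) gives $\langle x_n-x_{n+1},y_n-p\rangle\ge-\epsilon_n$. Expanding the inner product and using $x_n-y_n=e_{n-1}-d_n$ gives (5).

Under the summability assumption, $\{x_n\}$ is bounded, $x_n-y_n\to0$ and $x_n-x_{n+1}\to0$. By (4), $\liminf f(y_n,z)\ge0$ for every $z\in C$. Let $\bar y\in C$ be a weak cluster point. Under (B3), $\bar y$ is a solution. For (1), monotonicity and weak lower semicontinuity of $f(z,\cdot)$ give $f(z,\bar y)\le0$, so $\bar y$ is a solution by Lemma 2.1. Now apply Lemma 2.2. □

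### 3.1. The relaxed Lipschitz-type condition

**Theorem 3.3.** *Under Conditions 1 and 2, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 2.3 converge weakly to some $p\in EP(f,C)$, and $p=\lim_nP_{EP(f,C)}x_n$.*

*Proof.* Apply (B2) at $y+\tau(z-y)$ and use $f(y,y+\tau(z-y))\le\tau f(y,z)$. This shows that (B2) also holds with constants $(c_1/\tau,\tau c_2,\theta/\tau)$. We may therefore assume that $4c_1+c_2+2\theta<1$.

Put $k=(1-c_2-\theta)^{-1}$ and $\omega=k\theta$. Then
$$k(1-c_2)=1+\omega\le k,\qquad \omega+4kc_1<1.$$
Let $s_n=d_{n+1}/2$ and $r_n=e_n-s_n$, so that $e_n=r_n+s_n$ and $x_{n+1}-y_{n+1}=r_n-s_n$.

By (3), $\langle w_{n+1},d_{n+1}\rangle\le\langle r_n-s_n,d_{n+1}\rangle$. Combining this with (4) at $z=y_{n+1}$ gives

$$\begin{aligned}B_{n+1}&\le\langle2r_n-(r_{n-1}-s_{n-1}),2s_n\rangle+\epsilon_n\\&\le4\langle r_n,s_n\rangle+\|s_n\|^2+\|r_{n-1}-s_{n-1}\|^2+\epsilon_n.\end{aligned}\tag{6}$$

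Add $2\omega$ times (6) to (5), and use
$$2(1+\omega)\epsilon_n\le2k\epsilon_n=8kc_1\|s_{n-1}\|^2+2\omega B_n-2(1+\omega)\|r_n+s_n\|^2.$$
The result is
$$V_{n+1}\le V_n-2\|r_{n-1}\|^2-2(1-\omega-4kc_1)\|s_{n-1}\|^2,$$
where
$$V_{n+1}=\|x_{n+1}-p\|^2+2\omega B_{n+1}+\|s_n+(1-2\omega)r_n\|^2+2\omega(3-2\omega)\|r_n\|^2.$$

Since $0\le\omega<1$, we have $V_n\ge0$. Hence $r_n$ and $s_n$, and with them $d_n$ and $e_n$, are square summable. By (6), $B_{n+1}$ is at most $\theta B_n$ plus a summable term. Thus $\sum B_n<\infty$ and $\sum\epsilon_n<\infty$, and Lemma 3.2 applies. □

### 3.2. Stepsizes above 1/(2L)

Let $f$ have the form (1) with $L\le1$, and fix a solution $p$. Put $\tilde A=A-Ap$. Let $\phi=h+\langle Ap,\cdot\rangle$ on $C$ and $\phi=+\infty$ elsewhere. Then $p$ minimizes $\phi$.

The proof varies the strength of the operator, so we need a wider class of sequences. An *orbit* consists of points $y_n\in C$ $(n\ge0)$, points $x_n\in H$ $(n\ge1)$ and vectors $a_n=\sigma_n\tilde Ay_n$ with $\sigma_n\in[0,1]$, such that

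$$\phi(z)\ge\phi(y_n)+\langle\mu_n,z-y_n\rangle-\epsilon_n\quad(z\in C,\ n\ge1).\tag{7}$$

Here
$$\mu_n=x_n-x_{n+1}-a_n,\qquad q_n=a_n-a_{n-1},\qquad\epsilon_n=-\langle e_n+q_n,e_n\rangle.$$
We call it a *$\sigma$-orbit* if $\sigma_n\equiv\sigma$, and *explicit* if $e_n=-q_n$ for all $n\geq1$. We shall use three facts.

- By Lemma 3.1(ii), Algorithm 2.3 generates a $1$-orbit, and its explicit variant generates an explicit $1$-orbit.
- Every orbit has $\epsilon_n\ge0$, and hence $\|e_n\|\le\|q_n\|$. It also satisfies (5), by (7) at $z=p$ and $\langle a_n,y_n-p\rangle\ge0$.
- An initial segment of an orbit can be continued, with any $\sigma_n$, by the explicit steps $y_n=\operatorname{prox}_\phi(x_n-a_{n-1})$ and $x_{n+1}=y_n-q_n$. Indeed, these give $\mu_n\in\partial\phi(y_n)$.

We regard $d,e,q$ as sequences on $\mathbb Z$, setting their terms with $n\le0$ to zero, and write $\|\cdot\|_2$ for the norm of $\ell^2(\mathbb Z;H)$. Let $\hat d=\sum d_n\zeta^n$, $\zeta=e^{i\varphi}$, with values in the complexification of $H$. Integrals are taken with respect to $d\varphi/2\pi$.

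For an integer $j\ge1$ and $\beta\ge0$, define
$$W=\sum_{l=0}^{j-1}(j-l)\zeta^l,\qquad M=1+\beta(j+1-j\zeta^{-1}-\zeta^j),\qquad\Pi=\frac12+\beta\sum_{l=1}^j(1-\cos l\varphi).$$
For $k\ge1+(j+1)\beta$, consider the bounded quadratic forms
$$R(d,q)=\int\Big\{\Big(\Pi-\frac{|M|^2}{4k}\Big)\|\hat d\|^2+\operatorname{Re}\langle G\hat q,\hat d\rangle-\frac k4\|\hat q\|^2\Big\},\qquad G=\beta W+\tfrac12\zeta M,$$
$$R'(d,q)=\int\big\{\Pi\|\hat d\|^2+\operatorname{Re}\langle G'\hat q,\hat d\rangle\big\},\qquad G'=\beta W+\zeta M.$$

**Lemma 3.4.** *An orbit with $d,q\in\ell^2$ satisfies $R(d,q)\le\Gamma$. If it is explicit, it also satisfies $R'(d,q)\le\Gamma$. The constant $\Gamma$ depends only on $p,j,\beta,k$ and the terms of the orbit with index at most $j+3$.*

*Proof.* Apply (7) at the indices $n,\dots,n-j+1$, each time with $z$ equal to the preceding $y$. Apply it also at $n-j$ with $z=y_n$. On adding, the values of $\phi$ cancel:

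$$\sum_{l=0}^{j-1}\langle\mu_{n-l}-\mu_{n-j},d_{n-l}\rangle+\sum_{l=0}^j\epsilon_{n-l}\ge0.\tag{8}$$

Since $x_{n+1}-x_n=d_n+e_n-e_{n-1}$, we have $\mu_n-\mu_{n-1}=-m_n$ for $n\ge3$, where
$$\hat m=(1-\zeta)\hat d+(1-\zeta)^2\hat e+\hat q.$$
Sum (5) over $n\ge2$ and (8) over $n\ge j+2$, and move the missing initial terms into constants. Parseval's identity gives
$$\int\big\{\tfrac12\|\hat d\|^2-\operatorname{Re}\langle\zeta\hat e,\hat d\rangle\big\}-\sum\epsilon_n\le\Gamma_1,\qquad\int\operatorname{Re}\langle W\hat m,\hat d\rangle-(j+1)\sum\epsilon_n\le\Gamma_2.$$

Add $\beta$ times the second inequality to the first. We have $\epsilon_n\ge0$ and
$$\tfrac12+\beta\operatorname{Re}((1-\zeta)W)=\Pi,\qquad\beta(1-\zeta)^2W-\zeta=-\zeta M.$$
Consequently,
$$\int\big\{\Pi\|\hat d\|^2+\operatorname{Re}\langle\beta W\hat q-\zeta M\hat e,\hat d\rangle+k\operatorname{Re}\langle\hat e+\hat q,\hat e\rangle\big\}\le\Gamma_1+\beta\Gamma_2.$$
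For $e=-q$, the left-hand side is $R'(d,q)$. In general, write the last term as $k\|\hat e+\hat q/2\|^2-\frac k4\|\hat q\|^2$. Minimizing the integrand over $\hat e$ then gives $R(d,q)$. □

We distinguish three cases. Here *affine* means $Ax=Kx+b$, where $K$ is a monotone linear operator on $H$ with $\|K\|\le L$.

| Case | Operator | Bound | Form | Parameters |
|---|---|---|---|---|
| (a) | monotone | $L\le0.52$ | $R$ | $j=2,\ \beta=1/8,\ k=3$ |
| (b) | affine | $L\le0.56$ | $R$ | $j=3,\ \beta=1/4,\ k=25/7$ |
| (c) | affine | $L<1/\sqrt3$ | $R'$ | $j=3,\ \beta=1,\ k=5$ |

**Lemma 3.5.** *In each case there is $\eta>0$ with the following property. If $y_n\in C$, $d\in\ell^2$, $\sigma\in[0,1]$ and $q_n=\sigma(Ay_n-Ay_{n-1})$, then the corresponding form is at least $\eta\|d\|_2^2$.*

*Proof.* **Case (a).** Put $y_n=y_0$ for $n<0$. Sum the monotonicity inequalities for the pairs $(y_n,y_{n-2})$ and $(y_n,y_{n-3})$ over $n$. This gives
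$$\int U\operatorname{Re}\langle\hat q,\hat d\rangle\ge0,\qquad U=\tfrac18|1+\zeta|^2+\tfrac1{32}|1+\zeta+\zeta^2|^2.$$
Moreover, $\|q\|_2\le L\|d\|_2$ and
$$\operatorname{Re}\langle(G-U)\hat q,\hat d\rangle\ge-\tfrac34\|\hat q\|^2-\tfrac13|G-U|^2\|\hat d\|^2.$$
Hence $R\ge\int(\Psi-\frac32L^2)\|\hat d\|^2$, where $\Psi=\Pi-\frac1{12}|M|^2-\frac13|G-U|^2$. In this case,
$$8M=-2\zeta^{-1}+11-\zeta^2,\qquad32(G-U)=-\zeta^{-2}-6\zeta^{-1}-7+20\zeta-\zeta^2-2\zeta^3.$$
Expanding gives
$$3072\Psi=1309+12\cos\varphi-4\cos2\varphi-16\cos3\varphi-26\cos4\varphi-4\cos5\varphi\ge1247.$$
Since $3072\cdot\frac32\cdot0.52^2<1246.1$, the claim follows.

In the affine cases, $\hat q=\sigma K\hat d$. Thus $\|\hat q\|\le L\|\hat d\|$ and $\operatorname{Re}\langle\hat q,\hat d\rangle\ge0$ pointwise. For every complex number $Z$, it follows that

$$\operatorname{Re}\langle Z\hat q,\hat d\rangle\ge-L\,\nu(Z)\|\hat d\|^2,\qquad\nu(Z)=\begin{cases}|\operatorname{Im}Z|,&\operatorname{Re}Z\ge0,\\|Z|,&\operatorname{Re}Z<0.\end{cases}\tag{9}$$

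**Case (b).** Let $c=\cos\varphi$. By (9) and compactness, it suffices to prove $g>0.56\,\nu(G)$, where
$$g=\Pi-\frac{|M|^2}{4k}-\frac k4(0.56)^2=\frac{87+50c-29c^2-72c^3-21c^4}{100}.$$
Here $8G=3+12\zeta+2\zeta^2-\zeta^4$, so
$$\operatorname{Re}G=\tfrac32c+\tfrac32c^2-c^4,\qquad(\operatorname{Im}G)^2=(1-c^2)(\tfrac32+c-c^3)^2,$$
$$|G|^2=\tfrac94+3c+c^2-\tfrac32c^3-\tfrac34c^4.$$

For $c=-u\le0$, use $0.56|G|\le\frac{49}{150}+\frac6{25}|G|^2$. This gives
$$g-0.56|G|\ge\frac1{300}+\frac{u(22-53u+36u^2-3u^3)}{100}>0,$$
because the cubic factor is at least $22-53u+33u^2$, which has negative discriminant.

For $0\le c\le1$, we have $\operatorname{Re}G\ge0$ and
$$\begin{aligned}10^4\big(g^2-0.56^2(\operatorname{Im}G)^2\big)={}&(59c^4+25c^3-31c^2-49c+7)^2\\&+464-22c-593c^2+58c^4+27c^6+74c^7+96c^8.\end{aligned}$$
The second line is at least $442-593c^2+255c^8$. This is positive, since the arithmetic-geometric mean inequality gives $255c^8+3\cdot147\ge600c^2$. Thus $g$ has no zero on $[0,1]$. As $g(0)>0$, we obtain $g>0.56|\operatorname{Im}G|$ there.

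**Case (c).** Since $\Pi\ge1/2$, it suffices by (9) to prove $\nu(G')\le\sqrt3\,\Pi$. Here $G'=7\zeta+\zeta^2-\zeta^4$. With $u=2\cos\varphi$,
$$2\Pi=9+2u-u^2-u^3,\qquad2\operatorname{Re}G'=7u-4+u^2(5-u^2),$$
$$4(\operatorname{Im}G')^2=(4-u^2)(7+3u-u^3)^2.$$
For $u\ge4/7$, we have $\operatorname{Re}G'\ge0$, and the claim follows from
$$12\Pi^2-4(\operatorname{Im}G')^2=(u-1)^2\big[(u^3+u^2-3u-6)^2+(u^2-3)^2+(u-1)^2+1\big].$$
For $u\le4/7$, use
$$\begin{aligned}12\Pi^2-4|G'|^2&=31-4u-38u^2-38u^3-9u^4+6u^5+3u^6\\&=3(u^3+u^2-2u-2)^2+19-u(28+38u+14u^2).\end{aligned}$$
On $[0,4/7]$, the subtracted terms in the first line total less than $23$. For $u\le0$, the second line is positive because $28+38u+14u^2>0$. □

Lemma 3.4 presupposes square summability. The next lemma establishes it by increasing $\sigma$ gradually.

**Lemma 3.6.** *In cases (a) and (b), every $1$-orbit has $d\in\ell^2$. In case (c), every explicit $1$-orbit has $d\in\ell^2$.*

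*Proof.* In case (c), consider only explicit orbits and read $R'$ for $R$. Call $\sigma$ *good* if every $\sigma$-orbit has $d\in\ell^2$. For $\sigma=0$ we have $q=e=0$, so (5) shows that $0$ is good.

Let $\sigma$ be good, let $0<\alpha\le1-\sigma$, and take a $(\sigma+\alpha)$-orbit. For $N\ge10$, retain it through $y_N,a_N,x_{N+1}$, and continue by explicit steps with $\sigma_n=\sigma$ for $n>N$. The tail of the new orbit is a $\sigma$-orbit, so its sequences $d,q$ belong to $\ell^2$. By Lemma 3.4, $R(d,q)\le\Gamma$ with $\Gamma$ independent of $N$.

Put $X=\|d\|_2+\|x_1-p\|$. For $1\le n\le N$, we have $\|e_n\|\le\|q_n\|\le\|d_n\|$ and
$$\|e_n\|^2+2\epsilon_n=\|q_n\|^2-\|e_n+q_n\|^2\le\|d_n\|^2.$$
Thus (5) gives $\|x_{N+1}-p\|\le X$, and so $\|y_N-p\|\le2X$.

Let $q_n^0=\sigma(Ay_n-Ay_{n-1})$. The difference $q_n-q_n^0$ equals $\alpha(Ay_n-Ay_{n-1})$ for $1\le n\le N$, equals $-\alpha\tilde Ay_N$ for $n=N+1$, and vanishes otherwise. Hence $\|q-q^0\|_2\le3\alpha X$, while $\|q^0\|_2\le X$. By Lemma 3.5 and the boundedness of $R$,
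$$\eta\|d\|_2^2\le R(d,q^0)\le\Gamma+\Lambda\alpha X^2,$$
where $\Lambda>0$ depends only on the form.

If $\alpha\le\eta/(4\Lambda)$, this bounds $\sum_{n\le N}\|d_n\|^2$ independently of $N$. Therefore $\sigma+\alpha$ is good. The permitted increment does not depend on $\sigma$ or on the orbit, so we reach $1$ in finitely many steps. □

**Theorem 3.7.** *Let $f$ have the form (1), with $A$ monotone and $L$-Lipschitz and $h$ convex and continuous, and let $EP(f,C)\ne\emptyset$. Consider any of the following:*

(a) *Algorithm 2.3 with $0<\lambda\le0.52/L$;*

(b) *Algorithm 2.3 with $A$ affine and $0<\lambda\le0.56/L$;*

(c) *the explicit variant with $A$ affine and $0<\lambda<1/(\sqrt3L)$.*

*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to some $p\in EP(f,C)$, and $p=\lim_nP_{EP(f,C)}x_n$. Assumption (B3) is not required.*

*Proof.* Lemma 3.6 gives $d\in\ell^2$. Since $\|e_n\|\le\|q_n\|\le\|d_n\|$ and $0\le\epsilon_n\le\|d_n\|^2$, Lemma 3.2 applies. □

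## 4. Examples and sharpness

**Example 1.** The experiments in [4] use Nash–Cournot bifunctions
$$f(x,y)=\langle Px+Qy+b,y-x\rangle+h(y)-h(x),$$
where $Q$ is symmetric positive semidefinite, $K=P-Q$ is monotone, and $h$ is convex. These have the form (1), with operator $Kx+b$ and convex function $h+\langle Q\cdot,\cdot\rangle$. Theorem 3.7(b) enlarges the range $\lambda<1/(3\|K\|)$ used there to $\lambda\le0.56/\|K\|$.

Suppose in addition that $K$ is symmetric and $K\preceq\kappa Q$. For $w\in\partial_2f(x,y)$,
$$\begin{aligned}\langle w,z-y\rangle-f(y,z)&\le\langle K(x-y),z-y\rangle-\langle Q(z-y),z-y\rangle\\&\le\tfrac{\kappa^2}4\langle Q(x-y),x-y\rangle\le\tfrac{\kappa^2}4B(x,y,w).\end{aligned}$$
Thus (B2) holds with $c_1=c_2=0$ and $\theta=\kappa^2/4$. If $\kappa<\sqrt2$ and a solution exists, Theorem 3.3 gives convergence for every $\lambda>0$.

**Example 2.** Let $C=H=\mathbb R^m$ and $\psi(x)=\sum|x_i|^{3/2}$. For $A$ monotone and $L$-Lipschitz and $0<\kappa\le1$, put
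$$f(x,y)=\langle Ax+\kappa\nabla\psi(x),y-x\rangle+\psi(y)-\psi(x).$$
This problem is monotone, and it is solvable by coercivity. Inequality (2) fails for all constants, as the triples $(x,0,x)$ with $x\to0$ show.

Let $D(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$, which here equals $B(x,y,w)$. There is a constant $\gamma$ with $D(y,x)\le\gamma D(x,y)$. Indeed, by separability and homogeneity it suffices to consider scalars with $x\in\{0,1\}$. For $x=0$ the ratio is $2$. For $x=1$ it is continuous in $y\ne1$, with limit $1$ at $y=1$ and limit $2$ at infinity.

The three-point identity gives $\langle\nabla\psi(x)-\nabla\psi(y),z-y\rangle\le D(y,x)+D(z,y)$. Hence
$$\langle w,z-y\rangle-f(y,z)\le L\|x-y\|\|y-z\|+\kappa\gamma B(x,y,w).$$
So (B2) holds with $c_1=c_2=L/2$ and $\theta=\kappa\gamma$, and Theorem 3.3 applies whenever $\frac52\lambda L+2\kappa\gamma<1$.

The next construction forces the algorithm to follow a linear recursion whose instability is known; see [17, Example 2.5 and Remark 2.6].

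**Proposition 4.1.** *Let $c_1,c_2,\lambda>0$ and $\theta\ge0$ satisfy $8\lambda c_2(2\lambda c_1+\theta)>1$. Then there is a pseudomonotone bifunction on $C=H=\mathbb R^2$, satisfying Condition 1 with these constants, for which Algorithm 2.3 has unbounded iterates.*

*Proof.* Normalize $\lambda=1$ and identify $\mathbb R^2$ with $\mathbb C$. For small $\alpha>0$, let $\zeta=\xi+i\gamma=1+2i\alpha+O(\alpha^2)$ solve
$$\zeta(\zeta-1)=i\alpha(3\zeta-1).$$
Multiplying by $3\bar\zeta-1$ and taking real parts gives $(|\zeta|^2-1)(3\xi-2)=2(\xi-1)^2$. As $\zeta\ne1$, it follows that $|\zeta|>1$. Define
$$f(x,y)=\max\{-2\alpha\langle ix,y\rangle,\ -\alpha\langle ix,y\rangle-\alpha\gamma|x|^2\}.$$
The sign of $f(x,y)$ is opposite to that of $\langle ix,y\rangle$. Hence $f$ is pseudomonotone with unique solution $0$. Conditions (B3) and (B4) are clear.

Every $w\in\partial_2f(x,y)$ has the form $-(2-s)\alpha ix$ with $s\in[0,1]$, where $s>0$ only if $\langle ix,y\rangle\ge\gamma|x|^2$. With $\rho=s\alpha|x|$, we therefore have
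$$|x-y|\ge\frac\gamma\alpha\rho,\qquad B(x,y,w)=s\alpha\gamma|x|^2\ge\frac\gamma\alpha\rho^2.$$
Since $f(y,z)\ge\langle-2\alpha iy,z-y\rangle$, for small $\alpha$ we get
$$\langle w,z-y\rangle-f(y,z)-c_2|z-y|^2\le\frac{(2\alpha|x-y|+\rho)^2}{4c_2}\le\frac{\rho^2}{4c_2}+\frac{2\alpha}{c_2}|x-y|^2.$$
Now $\gamma/\alpha\to2$, $c_1>0$ and $4c_1+2\theta>1/(4c_2)$. So, for small $\alpha$, the right-hand side is at most $c_1|x-y|^2+\theta B(x,y,w)$. This proves (B2).

Finally, put $y_n=\zeta^n$ and $x_n=(\zeta-i\alpha)\zeta^{n-1}$. Then
$$x_{n+1}=x_n+2\alpha iy_n,\qquad y_{n+1}=x_{n+1}+\alpha iy_n.$$
The first piece of $f(y_n,\cdot)$ is active at $x_{n+1}$, and the second is active at $y_{n+1}$. These identities are therefore the optimality conditions of (MEGM), with $T_n=H$. Since $|\zeta|>1$, the iterates are unbounded. □

Suppose that $0<4c_1\le(1-4\theta)c_2$, and let $\lambda_*>0$ solve $8\lambda_*c_2(2\lambda_*c_1+\theta)=1$. Then $\tau=1/(2\lambda_*c_2)\le1$, and Condition 2 holds with this $\tau$ for every $\lambda<\lambda_*$. Thus $\lambda_*$ is the exact threshold for the class defined by Condition 1.

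**Example 3.** The following rotation example is standard; compare [16, Example 10.1]. Take $C=H=\mathbb C$, $h=0$ and $Ax=iLx$, and put $t=\lambda L$. Algorithm 2.3 and its explicit variant both reduce to
$$y_{n+1}=(1-2it)y_n+ity_{n-1}.$$
For $t\ge1/\sqrt3$, the characteristic root $\frac12-i\big(t+\sqrt{t^2-1/4}\big)$ has modulus at least $1$, so convergence fails for suitable starting points. The range in Theorem 3.7(c) is therefore exact.

## 5. Conclusions

The weak convergence theorem of [4] holds under the weaker condition (B2), with an exact stepsize threshold when $0<4c_1\le(1-4\theta)c_2$. For monotone mixed variational inequalities, the same algorithm converges with stepsizes above $1/(2L)$. For affine monotone operators, its explicit variant has the exact threshold $1/(\sqrt3L)$.

Theorem 3.7 uses both monotonicity and the structure (1), and we do not claim it for general pseudomonotone bifunctions. The best constant for Algorithm 2.3 itself remains undetermined. It lies in $[0.52,1/\sqrt3]$ for monotone operators and in $[0.56,1/\sqrt3]$ for affine monotone ones.
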